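\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\bbE}{\mathbb E}\newcommand{\bbF}{\mathbb F}\newcommand{\bbH}{\mathbb H}
\newcommand{\bbP}{\mathbb P}\newcommand{\bbQ}{\mathbb Q}\newcommand{\bbR}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\scE}{\mathcal E}\newcommand{\scF}{\mathcal F}\newcommand{\scG}{\mathcal G}
\newcommand{\scL}{\mathcal L}\newcommand{\scN}{\mathcal N}\newcommand{\scX}{\mathcal X}
\newcommand{\veps}{\varepsilon}\newcommand{\df}{\mathfrak d}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

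\title{Strong solutions under arbitrary adapted controls: a sharp Osgood condition in $L^1$ and its applications to mean-field FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic differential equations whose bounded drift is random and merely adapted, as happens when it contains an open-loop control. The volatility is a fixed, bounded, Lipschitz and uniformly elliptic function of the state. We prove existence and uniqueness on every stochastic basis when the spatial increments of the drift have a deterministic majorant whose local $L^1$ modulus satisfies Osgood's condition. The initial state must avoid a set of capacity zero that does not depend on the control. The condition is sharp. In dimension at least two, for every concave modulus that violates it, there are a vector field $B$ with that modulus of continuity and a $\{-1,1\}$-valued Brownian control $\alpha$ such that $dX_t=\alpha_tB(X_t)dt+dW_t$ has no strong solution. For a class containing piecewise Lipschitz drifts with fixed regular interfaces, no initial state is excluded and Lipschitz stability holds. This gives unique strong solutions, on short horizons, of coupled mean-field forward-backward equations with random coefficients, a Lipschitz terminal function, and a drift and driver with such discontinuities.
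\end{abstract}

{\small\textbf{AMS subject classification:} 60H10, 60H50, 93E20, 91A16}

\section{Introduction}

We determine how much spatial regularity a drift needs when it may depend on the past of the noise in an arbitrary way. The stochastic differential equation (SDE) in question is
\begin{equation}\label{sde}
dX_t=\beta(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\xi\in\bbR^m .
\end{equation}
Here $\beta$ is a bounded progressive random field, and $\sigma$ is deterministic, bounded, Lipschitz and uniformly elliptic. The main example is $\beta(t,x)=b(t,x,\mu_t,\alpha_t)$, with a flow of measures $\mu$ and an open-loop control $\alpha$. Suppose that, for a deterministic function $\Gamma$ and a concave modulus $\omega$,
\begin{equation}\label{major}
|\beta(t,x)-\beta(t,y)|\le\Gamma(x,y),\qquad
\int_{|x|<R}\Gamma(x,x+z)\,dx\le C_R\,\omega(|z|)
\end{equation}
for all $R>0$ and $|z|\le1$. We prove the following.
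\begin{itemize}
\item[i)] If $\int_{0+}dr/\omega(r)=\infty$, then \eqref{sde} has a unique solution on every stochastic basis, provided $\xi$ avoids a set of capacity zero determined by $\Gamma$ and $\sigma$. This set is empty when $m=1$.
\item[ii)] If $\int_{0+}dr/\omega(r)<\infty$ and $m\ge2$, there is a bounded vector field $B$ with $|B(x)-B(y)|\le C\omega(|x-y|)$ and the following property. For every initial state there is a sign process $\alpha_t\in\{-1,1\}$, adapted to $(\xi,W)$, such that
\begin{equation}\label{sign}
dX_t=\alpha_tB(X_t)\,dt+dW_t,\qquad X_0=\xi,
\end{equation}
has no strong solution. In particular, $B$ can be H\"older continuous of every order below one.
\end{itemize}
For a deterministic bounded drift, the theorems of \citet{Z74} and \citet{V81} require no regularity at all. Without noise, the classical condition is an Osgood modulus in the uniform norm. Under an adapted control, the noise allows the uniform norm to be replaced by the $L^1$ norm, but it does not allow a worse modulus.

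The question comes from mean-field games with discontinuous data. \citet{CL15} solved such games in the weak formulation. \citet{LMT22} and \citet{NX22} constructed strong solutions of Markovian forward-backward SDEs (FBSDEs) with measurable coefficients. \citet{NX24} took up the mean-field case in order to solve multi-population mean-field games (MPMFGs) in the strong sense. An equilibrium control there is a Markov feedback, so Veretennikov's theorem applies to it. A deviating player, however, may use any progressive control, and then the drift is random. Section 4.2 of \citet{NX24} takes the unique strong solvability of the state equation for granted for all such controls. Statement ii) shows that this fails under the hypotheses made there, and statement i) identifies the moduli for which it holds.

It is well known that a random drift of the form $b(x-W_t)$ cancels the noise; see \citet{FGP10}. In \eqref{sign} the field does not move, and only its sign is random. Positive results for irregular random drifts have used Malliavin differentiability, as in \citet{DR16} and \citet{Zh22}, or a splitting into an irregular deterministic part and a spatially regular random part, as in \citet{MT19,MT23}. Closest to i) is the method of \citet{CD08}, which \citet{CJ18} developed for SDEs with drifts down to $W^{1,1}$. It rests on maximal function inequalities, and \citet{LL15} combined it with Osgood moduli through the hypothesis $|b(x)-b(y)|\le(g(x)+g(y))\omega(|x-y|)$ with $g$ locally integrable. A jump across a hyperplane satisfies neither this hypothesis nor a Sobolev one. Bounded variation is accessible in dimension one through local times \citep{LG83}, and for almost everywhere defined flows under a condition on the divergence \citep{A04}. To our knowledge, i) is new already for $\omega(r)=r$ and $m\ge2$. Its proof uses a different majorant at each scale and replaces the maximal inequality by an energy estimate. The last step of ii) is the argument of \citet{T75}. \citet{HR26} recently obtained failure of strong existence for uncontrolled drifts of negative regularity, whereas our drift is almost Lipschitz.

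Section 2 fixes the notation. Section 3 proves i) in Theorem \ref{main}, a Lipschitz stability estimate for a class of discontinuous drifts in Theorem \ref{stab}, and ii) in Theorem \ref{counter}. Section 4 applies these results to mean-field FBSDEs with random coefficients and to the strong formulation of MPMFGs. An averaging estimate is proved in the appendix.

\section{Notations and definitions}

Fix $T,K>0$ and a probability space $(\Omega,\scF,\bbP)$ with a filtration $\bbF=(\scF_t)_{t\ge0}$ satisfying the usual conditions. It carries a $d$-dimensional $\bbF$-Brownian motion $W$ and an $\scF_0$-measurable $\bbR^m$-valued variable $\xi$. A \emph{solution} of \eqref{sde} is a continuous $\bbF$-adapted process satisfying it on $[0,T]$. It is \emph{strong} if it is adapted to the augmented filtration $\bbF^{\xi,W}$ of $(\xi,W)$. We write $\|\cdot\|_2$ for the norm of $L^2(\bbP)$ and set
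\[
\|X\|_{\bbS^2}=\Big\|\sup_{t\le T}|X_t|\Big\|_2,\qquad \|X\|_{\bbH^2}^2=\bbE\int_0^T|X_t|^2dt .
\]
The law of a random variable is $\scL(\cdot)$, the open ball is $\mathsf B(x,r)$, and $\sgn0=1$. The constant $C$ may change from line to line.

A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ that vanishes only at $0$. It is \emph{Osgood} if $\int_0^1dr/\omega(r)=\infty$. The \emph{capacity} of a set is the infimum of $\|u\|^2_{H^1(\bbR^m)}$ over all $u$ with $u\ge1$ a.e.\ on a neighbourhood of the set. Capacity is countably subadditive. A set of capacity zero is empty if $m=1$ and has Hausdorff dimension at most $m-2$ otherwise; see \citet{EG92}.

Throughout, $\sigma:\bbR^m\to\bbR^{m\times d}$ is bounded and Lipschitz, and $a=\sigma\sigma^\intercal$ is uniformly positive definite. The operator $\frac12\operatorname{div}(a\nabla\,\cdot)$ has the bounded first-order coefficient $c=\frac12\operatorname{div}a$. Put
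\[
\scE(u,v)=\int\big(uv+\tfrac12\nabla u\cdot a\nabla v\big)dx,\qquad u,v\in H^1(\bbR^m).
\]
We use the following classical facts \citep{Ar67,S88,SV79}.
\begin{itemize}
\item[(D1)] The semigroup $P_t$ of this operator has a continuous symmetric kernel with
\[
C^{-1}t^{-m/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-m/2}e^{-|x-y|^2/(Ct)},\qquad t>0 .
\]
\item[(D2)] If $\varrho$ is bounded, Borel and integrable, then $U\varrho=\int_0^\infty e^{-t}P_t\varrho\,dt$ is bounded, continuous and in $H^1$, and $\scE(U\varrho,\varphi)=\int\varrho\varphi\,dx$ for all $\varphi\in H^1$.
\item[(D3)] Every solution of $dX_t=c(X_t)dt+\sigma(X_t)dW_t$, on any stochastic basis, is Markov in the filtration of that basis, with semigroup $P_t$.
\end{itemize}

Let $\scX$ be the class of continuous adapted processes with $dX_t=\gamma_tdt+\sigma(X_t)dW_t$ on $[0,T]$, where $\gamma$ is progressive and $|\gamma|\le K$. We continue them to $[0,T+1]$ with $\gamma=0$. For $X\in\scX$, Girsanov's theorem with the bounded kernel $\sigma^\intercal a^{-1}(c-\gamma)$ gives a measure $\bbQ^X$, equivalent to $\bbP$ and equal to it on $\scF_0$, under which $X$ is as in (D3). By the Cauchy--Schwarz inequality,
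\begin{equation}\label{girs}
\bbE[\zeta\mid\scF_s]\le C\,\bbE_{\bbQ^X}[\zeta^2\mid\scF_s]^{1/2}
\end{equation}
for every $\scF_{T+1}$-measurable $\zeta\ge0$, with $C$ independent of $X$ and $s$.

\section{Wellposedness of the controlled equation}

\subsection{Existence and Uniqueness of a Solution}

\begin{assumption}\label{osg}
The random field $\beta$ is progressive, jointly with the Borel $\sigma$-field in $x$, and $|\beta|\le K$. There are a deterministic Borel function $\Gamma\ge0$, an Osgood modulus $\omega$ and constants $C_R>0$ such that \eqref{major} holds, the first inequality for all $(t,x,y)$ and all sample points.
\end{assumption}

For $\beta(t,x)=B(x)\alpha_t$ with $B$ and $\alpha$ bounded, one takes $\Gamma(x,y)=C|B(x)-B(y)|$. The assumption then holds whenever $B\in BV_{\rm loc}$, and also when the local $L^1$ modulus of $B$ is $r\log(1/r)$.

In this subsection Assumption \ref{osg} is in force. Let $\Gamma_r(x)$ be the average of $\Gamma(x,\cdot)\wedge2K$ over $\mathsf B(x,2r)$. Then
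\begin{equation}\label{mass}
0\le\Gamma_r\le2K,\qquad\int_{|x|<R}\Gamma_r\,dx\le C_R\,\omega(2r)\quad(r\le\tfrac12).
\end{equation}
Averaging $|\beta(t,x)-\beta(t,y)|+|\beta(t,x')-\beta(t,y)|$ over $y\in\mathsf B(x,r)$ gives
\begin{equation}\label{scale}
|\beta(t,x)-\beta(t,x')|\le2^m\big(\Gamma_r(x)+\Gamma_r(x')\big)\qquad\text{if }|x-x'|\le r .
\end{equation}
The \emph{defect} of $X\in\scX$ with drift $\gamma$ is $\df(X)=\int_0^T|\gamma_t-\beta(t,X_t)|dt$. A sequence $X^l\in\scX$ is \emph{approximating} if $X_0^l=\xi$ and $\df(X^l)\to0$ in probability.

\begin{lemma}\label{approx}
An approximating sequence exists. If every approximating sequence is Cauchy for uniform convergence in probability, then \eqref{sde} has exactly one solution.
\end{lemma}

\begin{proof}
Let $X\in\scX$ with $X_0=\xi$. By \eqref{girs}, (D1) and \eqref{mass},
\[
\bbE\big[\Gamma_r(X_t)\mathbf 1_{\{|X_t|<R\}}\big]\le C\big(t^{-m/2}C_R\,\omega(2r)\big)^{1/2}.
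\]
The variables $\sup_{t\le T}|X_t|$ are bounded in probability uniformly in $X$, and $\Gamma_r\le2K$. Hence
\begin{equation}\label{kry}
\lim_{r\to0}\ \sup_{X\in\scX,\,X_0=\xi}\bbE\int_0^T\Gamma_r(X_t)\,dt=0 .
\end{equation}
Let $\beta^l(t,x)$ be the average of $\beta(t,\cdot)$ over $\mathsf B(x,2/l)$. It is bounded by $K$, it is Lipschitz in $x$ with a deterministic constant, and $|\beta^l-\beta|\le\Gamma_{1/l}$. By \eqref{kry}, the solutions with drifts $\beta^l$ form an approximating sequence.

Suppose this sequence converges to $X$. Then $X-\xi-\int\sigma(X)dW$ is $K$-Lipschitz in time, so $X\in\scX$. By \eqref{scale} and \eqref{kry}, $\int_0^T|\beta(t,X^l_t)-\beta(t,X_t)|dt\to0$ in probability. Thus $X$ is a solution. If $X'$ is another, then $X,X',X,X',\dots$ is approximating, so $X=X'$.
\end{proof}

If two solutions separate, their distance crosses all small dyadic scales in turn. By \eqref{scale}, each crossing essentially forces one of them to accumulate a definite amount of the corresponding function $\Gamma_r/r$. The supremum of these functions need not be integrable. The next lemma uses instead the order in which they are met.

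\begin{lemma}\label{series}
Let $V_1,V_2,\ldots\ge0$ be bounded Borel functions on $\bbR^m$, and let $w_k>0$ satisfy $w_k\int V_k\,dx\le1$. Put $\Lambda_n=w_1+\dots+w_n$. There are bounded continuous functions $v_n\ge0$ in $H^1$ with
\begin{equation}\label{energy}
\scE(v_n,v_n)\le\Lambda_n
\end{equation}
and the following property. For every $X\in\scX$, on any stochastic basis, and all stopping times $\tau_{n+1}\le\dots\le\tau_1\le T$, the variables $A_k=\int_{\tau_{k+1}}^{\tau_k}V_k(X_t)dt$ satisfy
\begin{equation}\label{gates}
\sum_{k=1}^nw_k\,\bbE_{\bbQ^X}\big[1-e^{-A_k}\,\big|\,\scF_0\big]\le e^Tv_n(X_0).
\end{equation}
\end{lemma}

\begin{proof}
We construct bounded integrable functions $\varrho_k\ge0$ and set $v_k=U\varrho_k$, starting with $\varrho_0=0$. Given $\varrho_{k-1}$, choose $\veps>0$ with $\veps\int\varrho_{k-1}dx\le w_k$, and put
\[
F(x,s)=V_k(x)(w_k-s^+)^++\varrho_{k-1}(x)(1-s^+/\veps)^+ .
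\]
This function is continuous and nonincreasing in $s$, and $0\le F\le w_kV_k+\varrho_{k-1}\in L^1\cap L^\infty$. The functional
\[
q\longmapsto\tfrac12\scE(q,q)-\int\!\!\int_0^{q(x)}\big(F(x,s)-\varrho_{k-1}(x)\big)\,ds\,dx
\]
is therefore convex, continuous and coercive on $H^1$. Its minimizer satisfies
\[
\scE(q,\varphi)=\int\big(F(x,q)-\varrho_{k-1}\big)\varphi\,dx,\qquad\varphi\in H^1 .
\]
With $\varphi=q^-$ this reads $-\scE(q^-,q^-)=\int w_kV_kq^-dx\ge0$, so $q\ge0$. Set $\varrho_k=F(\cdot,q)$. By (D2), $q=v_k-v_{k-1}$ a.e., and we use this continuous version of $q$. Thus
\begin{equation}\label{super}
v_k\ge v_{k-1},\qquad\varrho_k\ge V_k\,(w_k-v_k+v_{k-1}).
\end{equation}
Since $s(w-s)^+\le w^2/4$ and $s(1-s/\veps)^+\le\veps/4$,
\begin{align*}
\scE(v_k,v_k)-\scE(v_{k-1},v_{k-1})&\le2\scE(v_k,q)=2\int q\varrho_k\,dx\\
&\le\frac{w_k^2}2\int V_k\,dx+\frac\veps2\int\varrho_{k-1}\,dx\le w_k .
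\end{align*}
This proves \eqref{energy}.

Now work under $\bbQ^X$. Put $Z^k_t=e^{-t}v_k(X_t)$. By (D3), $Z^k_t+\int_0^te^{-s}\varrho_k(X_s)ds$ is a bounded continuous martingale. On $[\tau_{k+1},\tau_k]$ define $\pi_t=\exp(-\int_{\tau_{k+1}}^tV_k(X_s)ds)$ and
\[
M_t=\pi_tZ^k_t+(1-\pi_t)Z^{k-1}_t+w_k\int_{\tau_{k+1}}^te^{-s}\pi_sV_k(X_s)\,ds .
\]
This process is bounded, and by \eqref{super} its drift is
\[
-e^{-t}\Big[\pi_t\big(\varrho_k-V_k(w_k-v_k+v_{k-1})\big)+(1-\pi_t)\varrho_{k-1}\Big](X_t)\le0 .
\]
It starts at $Z^k_{\tau_{k+1}}$ and ends above $Z^{k-1}_{\tau_k}+e^{-T}w_k(1-e^{-A_k})$. Hence
\[
e^{-T}w_k\,\bbE_{\bbQ^X}[1-e^{-A_k}\mid\scF_0]\le\bbE_{\bbQ^X}\big[Z^k_{\tau_{k+1}}-Z^{k-1}_{\tau_k}\,\big|\,\scF_0\big].
\]
The right-hand sides telescope. Since $Z^0=0$ and $Z^n$ is a supermartingale, \eqref{gates} follows.
\end{proof}

The left side of \eqref{gates} is trivially at most $\Lambda_n$. The gain is that $v_n$ has $H^1$ norm of order only $\sqrt{\Lambda_n}$.

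\begin{theorem}\label{main}
Let $\Gamma$ be as in Assumption \ref{osg}. There is a Borel set $\scN\subset\bbR^m$ of capacity zero, depending only on $\Gamma$ and $\sigma$, with the following property. On every stochastic basis, for every $\beta$ satisfying Assumption \ref{osg} with this $\Gamma$, and every $\xi$ with $\bbP(\xi\in\scN)=0$, equation \eqref{sde} has exactly one solution. If $\beta$ is $\bbF^{\xi,W}$-progressive, the solution is strong.
\end{theorem}

\begin{proof}
Taking a countable union of exceptional sets, we may fix an integer bound $K$.

\emph{Step 1: the exceptional set.} Fix an integer $R\ge1$. Put $r_k=2^{-k}$ and
\[
V_k=r_k^{-1}\Gamma_{r_k}\mathbf 1_{\mathsf B(0,R)},\qquad w_k=1\wedge\frac{r_k}{C_R\,\omega(2r_k)} .
\]
By \eqref{mass}, Lemma \ref{series} applies. Since $\int_{2r_k}^{4r_k}dr/\omega(r)\le2r_k/\omega(2r_k)$, Osgood's condition gives $\Lambda_n\to\infty$. Choose $n_j$ with $\Lambda_{n_j}\ge8^j$. By \eqref{energy}, the open set $O_j=\{v_{n_j}>2^{-j}\Lambda_{n_j}\}$ has capacity at most $C4^j/\Lambda_{n_j}\le C2^{-j}$. So $\scN_R=\limsup_jO_j$ has capacity zero, and $v_{n_j}/\Lambda_{n_j}\to0$ outside it. Let $\scN=\bigcup_R\scN_R$.

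\emph{Step 2: crossing one scale.} Let $X,X'\in\scX$ start from $\xi$, and put $\df=\df(X)+\df(X')$. Let $\vartheta$ be the minimum of $T$ and the first time one of them is outside $\mathsf B(0,R)$. Set
\[
\tau_k=\inf\{t:|X_t-X'_t|\ge r_k\}\wedge\vartheta .
\]
Define $A_k$ and $A_k'$ from $X$ and $X'$ as in Lemma \ref{series}, and let
\[
M_k=\int_{\tau_{k+1}}^{\tau_k}\big(\sigma(X_t)-\sigma(X'_t)\big)dW_t,\qquad\text{so that}\quad\bbE|M_k|^2\le Cr_k^2\,\bbE[\tau_k-\tau_{k+1}].
\]
Fix $k_0\ge1$ and let $E=\{\tau_{k_0}<\vartheta\}$. On $E$, for every $k\ge k_0$, \eqref{scale} gives
\[
r_k/2\le\df+|M_k|+2^mr_kA_k+2^mr_kA'_k .
\]
One of the four terms is at least $r_k/8$. By Markov's inequality and \eqref{girs}, for $k_0\le k\le n$,
\[
\bbP(E)\le\bbP(\df\ge r_n/8)+C\,\bbE[\tau_k-\tau_{k+1}]
+C\,\bbE_{\bbQ^X}[1-e^{-A_k}]^{1/2}+C\,\bbE_{\bbQ^{X'}}[1-e^{-A'_k}]^{1/2}.
\]

\emph{Step 3: averaging over scales.} Take $n$ with $\Lambda_n\ge2\Lambda_{k_0}$. Average the last inequality over $k_0\le k\le n$ with weights proportional to $w_k$. We have $\sum_kw_k(\tau_k-\tau_{k+1})\le T$. The Cauchy--Schwarz inequality and \eqref{gates} then give
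\[
\bbP(E)\le\bbP(\df\ge r_n/8)+\frac C{\Lambda_n}+C\,\bbE\Big[1\wedge\frac{e^Tv_n(\xi)}{\Lambda_n}\Big]^{1/2}.
\]
Along an approximating sequence the first term tends to zero for each fixed $n$. The other two do not depend on $X,X'$, and they tend to zero along $n=n_j$ because $\xi\notin\scN$. Finally,
\[
\bbP\Big(\sup_{t\le T}|X_t-X'_t|>r_{k_0}\Big)\le\bbP(E)+\bbP(\vartheta<T),
\]
and the last probability tends to zero as $R\to\infty$, uniformly in $X,X'$. So every approximating sequence is Cauchy, and Lemma \ref{approx} applies.

If $\beta$ is $\bbF^{\xi,W}$-progressive, apply existence in that filtration and uniqueness in $\bbF$.
\end{proof}

\begin{remark}
The majorant must be deterministic. For $m=1$ and $\sigma=1$, the drift $\beta(t,x)=-\sgn(x-\xi-W_t)$ has total variation $2$ in $x$. Yet there is no solution, since $D=X-\xi-W$ would solve $D'=-\sgn D$ with $D_0=0$.
\end{remark}

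\begin{example}
The set $\scN$ cannot be dropped when $m\ge3$. Let $\sigma=I$, $\xi=0$ and $\psi(x)=x|x|^{-7/2}$, which belongs to $W^{1,1}_{\rm loc}$. Its inverse $p\mapsto p|p|^{-5/3}$ is $CR^{5/2}$-Lipschitz on $\{|p|\ge R^{-3/2}\}$, so
\[
|\psi(x)-\psi(y)|\ge C^{-1}|x-y|\,(|x|\vee|y|)^{-5/2}.
\]
Let $e$ be a unit vector. Since $|W_t|\le t^{0.45}$ for all small $t$, the stopping time
\[
\tau=1\wedge\inf\{t>0:|\psi(W_t+t^2e/2)-\psi(W_t)|<t\}
\]
is positive. The drift $\beta(t,x)=\mathbf 1_{\{t\le\tau\}}\big(t\wedge|\psi(x)-\psi(W_t)|\big)e$ satisfies Assumption \ref{osg} with $\omega(r)=r$. Both $W_t$ and $W_t+(t\wedge\tau)^2e/2$ are solutions.
\end{example}

\subsection{Lipschitz Stability}

\begin{assumption}\label{bv}
The function $\psi$ is Borel, vector-valued and in $BV_{\rm loc}(\bbR^m)$. For some $\theta\in(0,1]$, the measure $\nu=|D\psi|$ satisfies $\nu(\mathsf B(x,r))\le Cr^{m-2+\theta}$ for all $x$ and all $r\le1$.
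\end{assumption}

For example, let $O_1,\dots,O_J$ be a partition of $\bbR^m$ whose boundaries lie in finitely many hyperplanes and compact Lipschitz hypersurfaces. Then $\psi(x)=C(x,\mathbf 1_{O_1}(x),\dots,\mathbf 1_{O_J}(x))$ satisfies the assumption with $\theta=1$. For large $C$, $|\psi(x)-\psi(y)|$ dominates the increments of any given bounded drift that is uniformly Lipschitz on each $O_j$.

\begin{lemma}\label{key}
Under Assumption \ref{bv}, let $X,X'\in\scX$, and let $[t_0,t_1]\subset[0,T]$ have length $\ell\le1$. Then
\[
\Big\|\int_{t_0}^{t_1}|\psi(X_t)-\psi(X'_t)|\,dt\Big\|_2\le C\ell^{\theta/2}\Big\|\sup_{t_0\le t\le t_1}|X_t-X'_t|\Big\|_2 .
\]
\end{lemma}

\begin{proof}
Put $\Delta_t=\sup_{t_0\le s\le t}|X_s-X_s'|$. We may assume $\Delta_{t_1}\in L^2$. By (D1), the function $P_h\nu(x)=\int p_h(x,y)\nu(dy)$ satisfies
\begin{equation}\label{pnu}
P_h\nu\le C(h\wedge1)^{\theta/2-1},\qquad s^{-m}\nu(\mathsf B(x,s))\le CP_{s^2}\nu(x).
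\end{equation}
By Poincar\'e's inequality, the averages of $\psi$ over $\mathsf B(x,s)$ and over a ball of radius $s/2$ inside it differ by at most $Cs^{1-m}\nu(\mathsf B(x,s))$. Summing over dyadic radii, we get, for Lebesgue points with $|x-x'|\le r$,
\[
|\psi(x)-\psi(x')|\le C\int_0^{4r}s^{-m}\big(\nu(\mathsf B(x,s))+\nu(\mathsf B(x',s))\big)ds .
\]
For $t>0$, $X_t$ and $X'_t$ have densities. Hence, $dt\otimes\bbP$-a.e.,
\begin{equation}\label{point}
|\psi(X_t)-\psi(X'_t)|\le C\Delta_t(k_t+k_t'),\qquad k_t=\mathbf 1_{\{\Delta_t>0\}}\int_0^4P_{u^2\Delta_t^2}\nu(X_t)\,du,
\end{equation}
where $k'$ is defined in the same way from $X'$.

We claim that, for $s\in[t_0,t_1]$,
\begin{equation}\label{bmo}
\bbE\Big[\int_s^{t_1}k_t\,dt\,\Big|\,\scF_s\Big]\le\kappa:=C\ell^{\theta/2}.
\end{equation}
We first prove this under $\bbQ=\bbQ^X$. Fix $u$ and put $h_t=u^2\Delta_t^2$. By \eqref{pnu}, the times with $h_t>\ell$ contribute at most $C\ell^{\theta/2}$. For $\veps>0$, the Markov property gives
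\[
P_{h_t}\nu(X_t)=\bbE_\bbQ\big[P_\veps\nu(X_{t+h_t-\veps})\,\big|\,\scF_t\big]\qquad\text{on }\{\veps\le h_t\le\ell\}.
\]
Because $h$ is nondecreasing, the map $t\mapsto t+h_t-\veps$ does not decrease distances. Therefore
\[
\bbE_\bbQ\Big[\int_s^{t_1}\mathbf 1_{\{\veps\le h_t\le\ell\}}P_{h_t}\nu(X_t)dt\,\Big|\,\scF_s\Big]
\le\bbE_\bbQ\Big[\int_s^{t_1+\ell}P_\veps\nu(X_t)dt\,\Big|\,\scF_s\Big]\le C\ell^{\theta/2}.
\]
Let $\veps\to0$ and integrate in $u$. This proves \eqref{bmo} under $\bbQ$. Writing the square as an iterated integral gives $\bbE_\bbQ[(\int_s^{t_1}k_tdt)^2\mid\scF_s]\le2\kappa^2$. Now \eqref{girs} yields \eqref{bmo} under $\bbP$, with a larger constant.

We conclude by an argument of \citet{G73}. Truncating $k$ preserves \eqref{bmo}, so by monotone convergence we may assume that $k$ is bounded. The optional projection of $\int_\cdot^{t_1}k_tdt$ is right-continuous, hence bounded by $\kappa$ at all times. Writing $\Delta_t=\Delta_s+\int_s^td\Delta$, we obtain
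\[
\bbE\Big[\int_s^{t_1}\Delta_tk_t\,dt\,\Big|\,\scF_s\Big]\le\kappa\,\bbE[\Delta_{t_1}\mid\scF_s].
\]
For $I=\int_{t_0}^{t_1}\Delta_tk_tdt$ this gives $\bbE I^2\le2\kappa\,\bbE[I\Delta_{t_1}]$, and so $\|I\|_2\le2\kappa\|\Delta_{t_1}\|_2$. The same holds for $k'$, and \eqref{point} finishes the proof.
\end{proof}

\begin{theorem}\label{stab}
Let $\beta$ be progressive with $|\beta|\le K$ and $|\beta(t,x)-\beta(t,y)|\le|\psi(x)-\psi(y)|$, where $\psi$ satisfies Assumption \ref{bv}. Then \eqref{sde} has exactly one solution for every $\xi$. Moreover, for all $X,X'\in\scX$,
\begin{equation}\label{lip}
\|X-X'\|_{\bbS^2}\le C\big(\|X_0-X_0'\|_2+\|\df(X)\|_2+\|\df(X')\|_2\big),
\end{equation}
where $C$ depends only on $\sigma,\psi,K$ and an upper bound for $T$.
\end{theorem}

\begin{proof}
We may assume $X_0-X_0'\in L^2$, so that $\|X-X'\|_{\bbS^2}<\infty$. In the notation above, Lemma \ref{key} and Doob's inequality give
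\[
\|\Delta_{t_1}\|_2\le\|X_{t_0}-X'_{t_0}\|_2+\|\df(X)+\df(X')\|_2+C(\ell^{\theta/2}+\ell^{1/2})\|\Delta_{t_1}\|_2 .
\]
Choose $\ell$ small enough to absorb the last term, and iterate over consecutive intervals. This proves \eqref{lip}. Assumption \ref{osg} holds with $\omega(r)=r$, and defects are bounded by $2KT$. So \eqref{lip} shows that approximating sequences are Cauchy, and Lemma \ref{approx} applies.
\end{proof}

\subsection{Sharpness of the Osgood Condition}

Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$, and let $d=m$ and $\sigma=I$. If $m=1$, the drift $1\wedge\omega(|x-\xi-W_t|)$ gives two solutions, as in Peano's example. For $m\ge2$ we now construct an equation of the form \eqref{sign} with no strong solution.

The idea is that a rapidly switching sign selects one Fourier mode of $B$ by resonance. We use the modes in turn to amplify one bit of information from arbitrarily small scales, multiplying it by a fresh coin at each scale.

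\paragraph{The vector field.}
The ratio $\omega(r)/r$ increases to infinity as $r\downarrow0$. For $j\ge1$, let $\bar r_j=\sup\{r\in(0,1]:\omega(r)\ge2^jr\}$. Then
\[
\sum_j2^{-j}\log\frac1{\bar r_j}=\int_0^1\sum_j2^{-j}\mathbf 1_{\{r>\bar r_j\}}\frac{dr}r\le2\int_0^1\frac{dr}{\omega(r)} .
\]
Let $r_j$ be $2^{-13j}$ times the largest integer power of two not exceeding $\bar r_j$. These scales replace those of Section 3.1. They satisfy
\begin{equation}\label{rj}
r_{j+1}\le2^{-13}r_j,\qquad2^jr\le\omega(r)\ \text{ for }r\le r_j,\qquad\sum_j2^{-j}\log\frac1{r_j}<\infty .
\end{equation}
Let $e_j$ be the first coordinate vector for odd $j$ and the second for even $j$. Define
\begin{equation}\label{field}
B(x)=\sum_{j\ge1}2^jr_j\Big(e_j\sin\frac{x\cdot e_j}{r_j}+e_{j+1}\sin\frac{x\cdot e_j}{2r_j}\Big).
\end{equation}
Then $|B|\le1$. Splitting the sum after the index $j$ gives
\begin{equation}\label{Bmod}
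|B(x+z)-B(x)|\le C2^j(|z|+r_{j+1})\qquad\text{for all }x,z,j .
\end{equation}
Choosing $j$ with $r_{j+1}<|z|\le r_j$, and using boundedness when $|z|>r_1$, we get $|B(x+z)-B(x)|\le C\omega(|z|)$.

\paragraph{The control.}
Put
\[
h_j=\frac\pi2\,2^{-j},\qquad n_j=\Big\lceil2\log\frac{r_j}{r_{j+1}}\Big\rceil+20,\qquad\ell_j=r_{j+1}+(n_j+30)h_j .
\]
By \eqref{rj}, $t_j=\sum_{i\ge j}\ell_i$ is finite and decreases to zero. Fix $j_0$ with $t_{j_0}\le1$, and let $\alpha=1$ at time $0$ and from $t_{j_0}$ on. For $j\ge j_0$, \emph{stage} $j$ is the interval $[t_{j+1},t_j)$. It has three consecutive parts.
\begin{itemize}
\item \emph{Tossing}, of length $r_{j+1}$. Here $\alpha=1$. Let $\eta_j$ and $\zeta_j$ be the signs of the increments of the first two components of $W$ over this part. At its end $S$, start a reference process at
\[
Y_S=\xi+W_S-13\,\eta_jr_{j+1}e_j .
\]
\item \emph{Amplification}, of length $n_jh_j$. Here $\alpha_t=\sgn\cos(Y_t\cdot e_j/r_j)$.
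\item \emph{Copying}, of length $30h_j$. Here $\alpha_t=\zeta_j\sgn\cos(Y_t\cdot e_j/(2r_j))$.
\end{itemize}
In the last two parts, $dY_t=\alpha_tB(Y_t)dt+dW_t$. Given $\zeta_j$, this is an SDE with bounded Borel drift and additive noise, so it has a unique strong solution \citep{V81}. Since $Y$ is restarted in every stage, $\alpha$ is well defined and $\bbF^{\xi,W}$-progressive.

\medskip
Let $X$ be any solution of \eqref{sign}, and consider stages $j\ge j_0$ with $t_j\le T$. Put $D=X-\xi-W$. Within a stage put $\delta=X-Y$, extended continuously to the right endpoint. The averaged drift of $\delta$ is
\[
\bar B(z)=\frac{r_j}{h_j}\,e_j\sin\frac{z\cdot e_j}{r_j}\qquad\text{or}\qquad
\bar B(z)=\zeta_j\frac{r_j}{h_j}\,e_{j+1}\sin\frac{z\cdot e_j}{2r_j}
\]
during amplification or copying, respectively. For an interval $[s,s+\ell]$ inside one of these parts, define
\begin{align*}
E(s,\ell)&=\sup_{s\le t\le s+\ell}\Big|\delta_t-\delta_s-\int_s^t\bar B(\delta_u)du\Big|,\\
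E'(s,\ell)&=\sup_{s\le t\le s+\ell}|Y_t-Y_s-W_t+W_s| .
\end{align*}

\begin{lemma}\label{aver}
There is a constant $C$, independent of $j$, such that for $\ell\ge h_j$,
\begin{align}
\bbE\big[E(s,\ell)^2+E'(s,\ell)^2\,\big|\,\scF_s\big]&\le C\ell\,r_j^2,\label{abs}\\
\bbE\big[E(s,h_j)^2\,\big|\,\scF_s\big]&\le Ch_j\,(|\delta_s|+r_{j+1})^2.\label{rel}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app}. Let $\veps=1/100$, and let $G_j$ be the event on which both of the following hold:
\begin{itemize}
\item $E$ and $E'$ are at most $\veps r_j$ over the whole amplification part and over the whole copying part;
\item $E(s,h_j)\le\veps(|\delta_s|+r_{j+1})$ on each of the $n_j$ consecutive steps of length $h_j$ in the amplification part.
\end{itemize}
By Lemma \ref{aver} and Chebyshev's inequality,
\begin{equation}\label{good}
\bbP(G_j^c)\le C\ell_j .
\end{equation}
The bit carried at time $t_j$ is $s_j=\sgn(D_{t_j}\cdot e_{j+1})$. Since $e_{j+2}=e_j$, we have $s_{j+1}=\sgn(D_{t_{j+1}}\cdot e_j)$.

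\begin{lemma}\label{stage}
On $\bigcap_{i\ge j}G_i$, if $\eta_j=s_{j+1}$ or $|D_{t_{j+1}}\cdot e_j|\ge26r_{j+1}$, then
\[
s_j=\zeta_js_{j+1}\qquad\text{and}\qquad|D_{t_j}\cdot e_{j+1}|\ge26r_j .
\]
\end{lemma}

\begin{proof}
Put $u=\delta\cdot e_j/r_j$ and $v=\delta\cdot e_{j+1}/r_j$, and measure time in units of $h_j$. The other coordinates of $\delta$ and $D$ vanish. Up to the errors controlled by $G_j$, the pair $(u,v)$ solves the integral form of
\[
u'=\sin u,\quad v'=0\qquad\text{and then}\qquad u'=0,\quad v'=\zeta_j\sin(u/2).
\]
During amplification, $u$ cannot cross an interval of length greater than $2\veps$ against the sign of $\sin$ on that interval. We call this the barrier property.

\emph{A priori bounds.} By the barrier property, $u$ moves by at most $3\pi$ during amplification, wherever it starts. During tossing, $D$ moves by at most $r_{j+1}$. Afterwards the increments of $D$ are those of $\delta$ plus those of $Y-W$. So over stage $j$, $D\cdot e_j$ changes by at most $10r_j$, and $D\cdot e_{j+1}$ by at most $31r_j$. The same holds for every stage $i\ge j$, and $D_0=0$. Summing over stages,
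\[
|D_{t_i}|\le34r_i,\qquad|D_{t_i}\cdot e_i|\le11r_i\qquad(i\ge j).
\]
Now $\delta_S=D_S+13\eta_jr_{j+1}e_j$. Under either hypothesis of the lemma,
\[
12r_{j+1}\le s_{j+1}\,\delta_S\cdot e_j\le48r_{j+1},\qquad|\delta_S\cdot e_{j+1}|\le12r_{j+1}.
\]
By symmetry, assume $s_{j+1}=1$.

\emph{Growth.} Suppose an amplification step starts at $(u_0,v_0)$ with $|v_0|\le u_0$ and $12r_{j+1}/r_j\le u_0\le1/4$, as the first one does. Its error is at most $2\veps u_0$. Gr\"onwall's inequality gives $|u|\le1.02\,e\,u_0\le0.7$ during the step. Since $\sin u\ge0.9u$ on $[0,0.7]$, we have $u\ge0.98u_0$ throughout. The step therefore ends at $(u_1,v_1)$ with
\[
u_1\ge0.98\cdot1.9\,u_0\ge\sqrt e\,u_0,\qquad|v_1|\le1.02\,u_0\le u_1 .
\]
By induction, $u$ lies in $(1/4,0.7]$ after at most $n_j-20$ steps.

\emph{Saturation.} From then on, the barrier property keeps $u$ in $[1/5,\pi+2\veps]$. As $20\sin(1/5)-2\veps>\pi$, it reaches $\pi-1/2$ within $20$ further steps. It then stays above $\pi-1/2-2\veps$ until amplification ends.

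\emph{Copying.} In this part $|u-\pi|\le1/2+3\veps$, so $\sin(u/2)\ge0.96$. Collecting all changes of $D\cdot e_{j+1}$ in the stage,
\[
\zeta_j\,D_{t_j}\cdot e_{j+1}\ge(30\cdot0.96-4\veps)r_j-12r_{j+1}\ge26r_j .\qedhere
\]
\end{proof}

\begin{theorem}\label{counter}
Let $m\ge2$, and let $\omega$ be a modulus that is not Osgood. There is a bounded $B:\bbR^m\to\bbR^m$ with $|B(x)-B(y)|\le C\omega(|x-y|)$ and the following property. For every $\xi$ there is an $\bbF^{\xi,W}$-progressive $\{-1,1\}$-valued process $\alpha$ such that \eqref{sign} has no strong solution on any interval $[0,T]$, $T>0$.
\end{theorem}

\begin{proof}
Take $B$ and $\alpha$ as above, and suppose that $X$ is a strong solution. By \eqref{good}, there is $k\ge j_0$ with $t_k\le T$ such that $G=\bigcap_{j\ge k}G_j$ has probability at least $3/4$.

The event $\{\eta_j=s_{j+1}\}$ belongs to $\scF_{t_j}$ and has conditional probability $1/2$ given $\scF_{t_{j+1}}$. These events are therefore independent, and almost surely infinitely many of them occur. The conclusion of Lemma \ref{stage} at stage $j$ implies its hypothesis at stage $j-1$. Hence, almost surely on $G$,
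\[
s_k=\zeta_k\zeta_{k+1}\cdots\zeta_n\,s_{n+1}\qquad\text{for all }n\ge k .
\]
Let $\scG_n=\sigma(\xi,\,W_t-W_{t_n}:t\ge t_n)$. The product $\zeta_k\cdots\zeta_{n-1}$ is $\scG_n$-measurable. The variable $\zeta_ns_{n+1}$ is $\scF_{t_n}$-measurable and has conditional mean zero given $\scF_{t_{n+1}}$. Thus $\bbE[\zeta_ns_{n+1}\mid\scG_n]=\bbE[\zeta_ns_{n+1}\mid\xi]=0$, and
\[
\bbE\big|\bbE[s_k\mid\scG_n]\big|\le2\,\bbP(G^c)\le\tfrac12 .
\]
The $\sigma$-fields $\scG_n$ increase to $\sigma(\xi,W)$. Since $X$ is strong, the left side tends to $\bbE|s_k|=1$, a contradiction.
\end{proof}

If $\omega(r)=r\log^2(1/r)$ near zero, then $B$ is H\"older continuous of every order below one. Theorems \ref{main} and \ref{counter} together give the following characterization. It concerns the class defined by a modulus, not an individual field.

\begin{corollary}
For $m\ge2$ and a modulus $\omega$, consider the bounded Borel fields $B$ with $\int_{|x|<R}|B(x+z)-B(x)|dx\le C_R\,\omega(|z|)$ for all $R$ and $|z|\le1$. The following are equivalent.
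\begin{itemize}
\item[(a)] $\omega$ is Osgood.
\item[(b)] For each such $B$ and all initial points outside a set of capacity zero, \eqref{sign} has a unique solution, which is strong, for every bounded scalar control progressive in the Brownian filtration.
\item[(c)] For each such $B$ there is an initial point from which \eqref{sign} has a strong solution for every such control with values in $\{-1,1\}$.
\end{itemize}
\end{corollary}

\section{Mean-field FBSDEs and multi-population games}

In this section $\bbF=\bbF^{\xi,W}$ and $\xi\in L^2$. We write $\mathcal W_p$ for the Wasserstein distance of order $p$.

\subsection{Mean-field FBSDEs with random discontinuous coefficients}

With $\Theta=(X,Y,Z)$ taking values in $\bbR^m\times\bbR^n\times\bbR^{n\times d}$, consider
\begin{equation}\label{fbsde}
\begin{aligned}
dX_t&=b(t,X_t,Y_t,Z_t,\scL(\Theta_t))\,dt+\sigma(X_t)\,dW_t,&X_0&=\xi,\\
dY_t&=-f(t,X_t,Y_t,Z_t,\scL(\Theta_t))\,dt+Z_t\,dW_t,&Y_T&=g(X_T,\scL(X_T)).
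\end{aligned}
\end{equation}
The coefficients $b,f,g$ may be random. So there is in general no deterministic decoupling field, and the reduction to Veretennikov's theorem used by \citet{LMT22} and \citet{NX22,NX24} is not available.

\begin{assumption}\label{fb}
The fields $b,f$ are progressive, $g$ is $\scF_T$-measurable, and the following hold.
\begin{itemize}
\item $|b|\le K$, $f(\cdot,0,0,0,\delta_0)\in\bbH^2$ and $g(0,\delta_0)\in L^2$, where $\delta_0$ is the Dirac mass at $0$.
\item $g$ is $K$-Lipschitz in $x$ and, for $\mathcal W_2$, in the measure.
\item For some $\psi$ of at most linear growth that satisfies Assumption \ref{bv}, both $\phi=b$ and $\phi=f$ obey
\begin{multline*}
|\phi(t,x,y,z,\mu)-\phi(t,x',y',z',\mu')|\\
\le|\psi(x)-\psi(x')|+K\big(|y-y'|+|z-z'|+\mathcal W_2(\mu,\mu')\big).
\end{multline*}
\end{itemize}
\end{assumption}

Systems with $H$ populations are included. One stacks the states, takes $\sigma$ block diagonal, and puts $\psi(x)=(\psi^i(x^i))_{i\le H}$. This function satisfies Assumption \ref{bv} on the product space if each $\psi^i$ does on its factor.

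\begin{theorem}\label{fbthm}
Under Assumption \ref{fb}, there is $T_0>0$, depending only on $K,\sigma,\psi$, such that for $T\le T_0$ the system \eqref{fbsde} has a unique strong solution in $\bbS^2\times\bbS^2\times\bbH^2$.
\end{theorem}

\begin{proof}
Let $T\le1$ and $\bar\Theta\in\bbH^2$. Theorem \ref{stab} gives a unique solution $X$ with drift $\beta(t,x)=b(t,x,\bar Y_t,\bar Z_t,\scL(\bar\Theta_t))$. Martingale representation then gives a unique $(Y,Z)\in\bbS^2\times\bbH^2$ with
\[
Y_t=g(X_T,\scL(X_T))+\int_t^Tf(s,X_s,\bar Y_s,\bar Z_s,\scL(\bar\Theta_s))\,ds-\int_t^TZ_s\,dW_s .
\]
The solutions of \eqref{fbsde} are the fixed points of $\bar\Theta\mapsto\Theta$.

Let $\Theta'$ be the image of another input $\bar\Theta'$. The defect of $X'$ relative to $\beta$ has $L^2$ norm at most $C\sqrt T\|\bar\Theta-\bar\Theta'\|_{\bbH^2}$. By \eqref{lip}, a bound of the same form holds for $\|X-X'\|_{\bbS^2}$. By Lemma \ref{key}, it also holds for the $L^2$ norm of $\int_0^T|\psi(X_t)-\psi(X'_t)|dt$. Doob's inequality and It\^o's isometry now give
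\[
\|X-X'\|_{\bbS^2}+\|Y-Y'\|_{\bbS^2}+\|Z-Z'\|_{\bbH^2}\le C\sqrt T\,\|\bar\Theta-\bar\Theta'\|_{\bbH^2}.
\]
For small $T$, the map is a contraction of $\bbH^2$.
\end{proof}

A restriction on $T$ is necessary even for Lipschitz coefficients, by the non-uniqueness example in Section 3.2 of \citet{NX24}.

\subsection{The strong formulation of multi-population mean-field games}

Let $W=(W^1,\dots,W^H)$, let the initial states $x^i\in\bbR^m$ be deterministic, and let $A$ be a compact metric space. A control is any progressive $A$-valued process. Given a Borel flow $\mu=(\mu^1,\dots,\mu^H)$ of measures with finite first moments, the state and the remaining reward of a player in population $i$ solve
\begin{equation}\label{game}
\begin{aligned}
dX^i_t&=b^i(t,X^i_t,\mu_t,\alpha^i_t)\,dt+\sigma^i(X^i_t)\,dW^i_t,&X^i_0&=x^i,\\
dY^i_t&=-f^i(t,X^i_t,\mu_t,\alpha^i_t)\,dt+Z^i_t\,dW_t,&Y^i_T&=g^i(X^i_T,\mu_T).
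\end{aligned}
\end{equation}
The coefficients are deterministic and Borel, $|b^i|\le K$, and each $\sigma^i$ is as in Section 2. The functions $f^i,g^i$ have polynomial growth in $x$, uniformly in the other variables. The reward $J^i(\alpha^i,\mu)=Y^i_0$ is defined for all deviations once \eqref{game} is well posed for all controls.

\begin{corollary}
Suppose that $|b^i(t,x,\mu,a)-b^i(t,y,\mu,a)|\le\Gamma^i(x,y)$ for all $(t,\mu,a)$, with $\Gamma^i$ as in Assumption \ref{osg}.
\begin{itemize}
\item[(a)] For $x^i$ outside a set of capacity zero, \eqref{game} has a unique strong solution in $\bbS^2\times\bbS^2\times\bbH^2$ for every flow and every control.
\item[(b)] If $\Gamma^i(x,y)=|\psi^i(x)-\psi^i(y)|$ with $\psi^i$ as in Assumption \ref{bv}, this holds for every $x^i$. If in addition each $b^i$ is uniformly $\mathcal W_1$-Lipschitz in $\mu$, then \eqref{game} with $\mu_t=(\scL(X^i_t))_{i\le H}$ has a unique such solution for every control profile and every $T$.
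\end{itemize}
\end{corollary}

\begin{proof}
For a given flow, Theorem \ref{main} or Theorem \ref{stab} gives $X^i$. It has moments of all orders, so martingale representation gives $(Y^i,Z^i)$. For the last assertion, map $\bar X\in\bbS^2$ to the solution $X$ with $\mu_t=(\scL(\bar X^i_t))_i$. Estimate \eqref{lip} on $[0,t]$ gives
\[
\bbE\sup_{s\le t}|X_s-X'_s|^2\le C\int_0^t\bbE|\bar X_s-\bar X'_s|^2ds ,
\]
so an iterate of this map is a contraction.
\end{proof}

\begin{example}
Take $H=1$, $m=2$, $\sigma=I$, $A=[-1,1]$, $f=-a^2/2$, $g=0$ and $b=aB(x)$, with $B$ from \eqref{field}. The data are bounded and continuous. The Hamiltonian has a unique maximizer, the projection of $z\cdot B(x)$ onto $[-1,1]$, and it is Lipschitz in $z$. So the hypotheses of Section 4.2 of \citet{NX24} hold. By Theorem \ref{counter}, from every initial point there is a control for which the state equation has no strong solution. For such data the strong formulation must restrict the admissible controls.
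\end{example}

\appendix
\section{Proof of the Averaging Estimate}\label{app}

\begin{proof}[Proof of Lemma \ref{aver}]
Let $\rho=r_j$ during amplification and $\rho=2r_j$ during copying. Up to an $\scF_s$-measurable sign, which we omit, $\alpha_t=\sgn\cos(Y_t\cdot e_j/\rho)$. We have $\rho^2\le h_j\le\ell\le1$ and
\[
\delta'_t=\alpha_t\big(B(Y_t+\delta_t)-B(Y_t)\big),\qquad(Y-W)'_t=\alpha_tB(Y_t).
\]
For a process $I$, write $[I]=\bbE[\sup_{s\le t\le s+\ell}|I_t|^2\mid\scF_s]^{1/2}$.

\emph{One frequency.} Let $n\in\bbR^m$ with $|n|\ge1/(2\rho)$. Let $F$ be an adapted, absolutely continuous complex process with $|F|\le F_0$ and $|F'|\le F_1$, where $F_0,F_1$ are $\scF_s$-measurable. It\^o's formula gives
\[
\frac{|n|^2}2\int_s^tFe^{{\rm i}n\cdot Y}du=F_se^{{\rm i}n\cdot Y_s}-F_te^{{\rm i}n\cdot Y_t}+\int_s^te^{{\rm i}n\cdot Y}\big(F'\,du+{\rm i}F\,n\cdot dY\big).
\]
The drift of $Y$ is bounded by $1$, and $|n|^{-1}\le2\sqrt\ell$. By Doob's inequality,
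\begin{equation}\label{osc}
\Big[\int_s^\cdot Fe^{{\rm i}n\cdot Y}du\Big]\le C\Big(\frac{F_0\sqrt\ell}{|n|}+\frac{F_1\ell}{|n|^2}\Big).
\end{equation}

\emph{Resonance.} Write $B(x)=\sum_NB_Ne^{{\rm i}N\cdot x}$. The frequencies of index $k$ are $\pm e_k/r_k$ and $\pm e_k/(2r_k)$, and for them $|B_N|\le2^kr_k$. Also $\sgn\cos y=\sum_{p\text{ odd}}a_pe^{{\rm i}py}$, where $|a_p|=2/(\pi|p|)$ and $a_{\pm1}=2/\pi$. This series converges boundedly outside a discrete set, in which $Y\cdot e_j/\rho$ spends no time. We may therefore integrate
\[
\alpha_tB(Y_t+\delta_t)=\sum_{N,p}a_pB_Ne^{{\rm i}N\cdot\delta_t}e^{{\rm i}n\cdot Y_t},\qquad n=N+pe_j/\rho,
\]
term by term. The number $q=\rho|N|$ is an integer power of two, and $p$ is odd. So $n=0$ only if $N=\pm e_j/\rho$ and $p=\mp1$. These two terms sum to $\bar B(\delta_t)$. In the corresponding expansion of $\alpha_tB(Y_t)$, they sum to $\bar B(0)=0$.

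For all other terms, $\rho|n|\ge\max\{1/2,\,||p|-q|\}$. Hence $\sum_p(\rho|n|)^{-2}\le C$, uniformly in $N$ and $j$. The Cauchy--Schwarz inequality and $q\le|p|+\rho|n|$ then give
\begin{equation}\label{sums}
\sum_p\frac1{|p|\,\rho|n|}\le C,\qquad\sum_p\frac q{|p|\,(\rho|n|)^2}\le C .
\end{equation}

\emph{Proof of \eqref{abs}.} Apply \eqref{osc} with $F=e^{{\rm i}N\cdot\delta}$ and with $F=1$. In both cases we can take $F_0=1$ and $F_1=2|N|$. By \eqref{sums}, the frequency $N$ contributes at most
\begin{equation}\label{each}
C|B_N|\,\rho\sqrt\ell
\end{equation}
to the conditional $L^2$ norm of $E$ or $E'$. Summing over $N$ proves \eqref{abs}.

\emph{Proof of \eqref{rel}.} Let $\ell=h_j$ and $\Delta=|\delta_s|+r_{j+1}$. By \eqref{each}, the frequencies of index greater than $j$ contribute at most $C2^jr_{j+1}r_j\sqrt{h_j}\le C\Delta\sqrt{h_j}$.

For the remaining frequencies, $q\le2$. By \eqref{Bmod} and Gr\"onwall's inequality, $|\delta|+h_j|\delta'|\le C\Delta$ on the step. So \eqref{osc} applies to $F=e^{{\rm i}N\cdot\delta}-1$ with $F_0=C|N|\Delta$ and $F_1=C|N|\Delta/h_j$. By \eqref{sums}, the frequency $N$ contributes at most
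\[
C|B_N|\,\Delta\big(q\sqrt{h_j}+\rho\big)\le C|B_N|\,\Delta\sqrt{h_j}.
\]
Summing over $N$ proves \eqref{rel}.
\end{proof}

\end{document}
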